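# On The Sample Sizes At Which The Elementary Theorems Of Decision Theory Hold

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: Admissible rule, Complete class, Minimax rule, Risk set, Sample size, Unbounded loss.

**Abstract.** For a decision problem with \(k\) states of nature, Chaganty (1986) obtained the Minimax theorem and the Complete class theorem without a lower bound on the risk. His hypothesis is that the risk set has a lower boundary point and is closed from below. We fix the loss and the distribution of one observation, and ask at which sample sizes this hypothesis can hold. It can be lost and then regained as observations are added, and we find all the possible patterns. With two states the possible sets of sample sizes are the initial segments. With three or more states every set of positive integers occurs. If the sample space is finite, a set \(A\) occurs if and only if \(N\in A\) implies \(n\in A\) for \(1\le n\le N-w\), where \(w\) is the largest odd integer less than \(k\). Every such set already occurs for Bernoulli trials. In the problems we construct, neither a minimal complete class nor a minimax rule exists at the sample sizes outside \(A\).

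## 1. Introduction and Definitions.

Suppose that nature has \(k\ge2\) states, and that in state \(i\) the statistician sees \(n\) independent observations from a distribution \(P_i\) on a sample space \(\mathcal X\). We always assume that \(P_1,\ldots,P_k\) are distinct and mutually absolutely continuous. Let \(p_1,\ldots,p_k\) be strictly positive densities with respect to a \(\sigma\)-finite measure \(\mu\).

Products, quotients and powers of vectors in \(\mathbb R^k\) are taken coordinatewise, as is the relation \(\le\). A vector is *positive* if all its coordinates are strictly positive. We write \(\mathbf 1=(1,\ldots,1)\), and \(e^1,\ldots,e^k\) for the unit vectors. Put \(p=(p_1,\ldots,p_k)\) and \(p^{(n)}(x)=p(x_1)\cdots p(x_n)\) for \(x\in\mathcal X^n\).

A randomized action is identified with its vector of losses. These vectors form a nonempty closed convex set \(L\subseteq\mathbb R^k\), called the loss set, which need not be bounded from below. By a *problem* we mean \(L\) together with \(P_1,\ldots,P_k\). The definitions of admissibility, completeness and lower boundary below are those of Ferguson (1967).

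**Definition 1.1.** A rule based on \(n\) observations is a measurable map \(\delta:\mathcal X^n\to L\) such that \(p^{(n)}\delta\) is integrable. The risk set is

\[
S_n=\Big\{\int p^{(n)}\delta\,d\mu^n:\ \delta \text{ is a rule}\Big\}. \tag{1.1}
\]

The sets \(S_n\) are convex, and \(L=S_0\subseteq S_1\subseteq\cdots\).

**Definition 1.2.** Let \(Q_z=\{y:y\le z\}\). The lower boundary \(\mathrm{LB}(S)\) of a convex set \(S\) consists of the points \(z\) with \(Q_z\cap\overline S=\{z\}\). If \(S\) contains its lower boundary, it is called closed from below.

**Definition 1.3.** A rule with risk vector \(y\) is better than one with risk vector \(z\) if \(y\le z\) and \(y\ne z\). A rule is admissible if no rule is better, and minimax if it minimizes the largest coordinate of the risk vector. A class of rules is complete if every rule outside it is bettered by a member. A complete class with no proper complete subclass is minimal complete.

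A minimal complete class exists exactly when the admissible rules form a complete class; see Ferguson (1967), Section 2.1. The following result is due to Chaganty (1986).

**Theorem 1.4.** Suppose that the risk set has a nonempty lower boundary and is closed from below. Then the admissible rules are those whose risk vectors lie in the lower boundary, they form a minimal complete class, and a minimax rule exists.

**Definition 1.5.** A sample size \(n\ge1\) is *regular* if \(\emptyset\ne\mathrm{LB}(S_n)\subseteq S_n\).

A lower bound on \(L\) passes to every \(S_n\). The hypothesis of Theorem 1.4 does not.

**Example 1.6.** Let \(L=\{y\in\mathbb R^2:y_1+y_2\ge0\}\), which is Example 2.3 of Chaganty (1986). After one Bernoulli trial the risk set is the sum of two half-planes with nonparallel edges. Thus \(S_1=\mathbb R^2\), and no sample size is regular.

We are led to ask which sets of integers can be the set of regular sample sizes of a problem. Our main tool is the minimum Bayes risk, extended to arbitrary weights.

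**Definition 1.7.** For \(\pi\in\mathbb R^k\) let

\[
H_n(\pi)=\inf_{y\in S_n}\langle\pi,y\rangle,\qquad B_n=\{\pi:H_n(\pi)>-\infty\}. \tag{1.2}
\]

A rule attaining the infimum is called Bayes for \(\pi\).

The sets \(B_n\) are convex cones and decrease with \(n\). The set \(\overline S_n\) is the intersection of the half-spaces \(\langle\pi,y\rangle\ge H_n(\pi)\). Its recession cone is therefore

\[
\{d:\langle\pi,d\rangle\ge0\text{ for all }\pi\in B_n\}. \tag{1.3}
\]

The next lemma collects standard facts from Rockafellar (1970), Theorems 6.3, 18.5, 12.1 and 23.4.

**Lemma 1.8.** (a) A convex set and its closure have the same relative interior.

(b) A closed convex set containing no line is the sum of its recession cone and the convex hull of its extreme points.

(c) A continuous concave function on a closed convex set is the infimum of its affine majorants, and it has a supergradient at each interior point.

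## 2. Main Theorems.

Theorem 2.5 answers our question for finite sample spaces. Theorems 2.7 and 2.8 answer it for arbitrary sample spaces.

Earlier work, as far as we know, treats one set at a time. The geometric content of Theorem 1.4 is known in vector optimization as the domination property; see Benson (1983) and Henig (1986). The set (1.1) is the integral of an unbounded set-valued function, and closure properties of such integrals were studied by Olech (1967) and by Balder and Hess (1995). We know of no earlier description of the dependence on the sample size.

We begin with four lemmas. Part (a) of the first is a standard dual form of Lemma 2.5 of Chaganty (1986). Part (b) gives regularity a purely statistical meaning.

**Lemma 2.1.** (a) \(\mathrm{LB}(S_n)\) is nonempty if and only if \(B_n\) contains a positive vector. In that case every nonempty set \(Q_y\cap\overline S_n\) is compact and meets \(\mathrm{LB}(S_n)\).

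(b) The size \(n\) is regular if and only if, for every \(b\in\mathbb R^k\), the problem with loss set \(L-b\) has an admissible minimax rule based on \(n\) observations.

**Proof.** (a) Let \(\pi\in B_n\) be positive. On \(Q_y\cap\overline S_n\) the coordinates are bounded above and \(\langle\pi,\cdot\rangle\) is bounded below. So this set is compact, and a minimizer of \(\langle\pi,\cdot\rangle\) on it belongs to \(\mathrm{LB}(S_n)\). If \(B_n\) contains no positive vector, separating \(B_n\) from the open orthant gives a nonzero \(d\le0\) in the cone (1.3). Then \(\mathrm{LB}(S_n)\) is empty.

(b) The risk set for \(L-b\) is \(S_n-b\). If \(n\) is regular, (a) shows that \(\max_i(y_i-b_i)\) attains its minimum over \(\overline S_n\) at a point of \(\mathrm{LB}(S_n)\subseteq S_n\). Conversely, for \(b\in\overline S_n\) a minimax rule gives a point \(y\in S_n\) with \(y\le b\). It follows that \(\mathrm{LB}(S_n)\subseteq S_n\), and that the risk vector of every admissible rule lies in \(\mathrm{LB}(S_n)\). Since an admissible rule exists, \(n\) is regular. ∎

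**Lemma 2.2.** For all \(n\ge0\), \(m\ge1\) and \(\pi\in\mathbb R^k\),

\[
H_{n+m}(\pi)=\int H_n(\pi p^{(m)})\,d\mu^m. \tag{2.1}
\]

**Proof.** Take first \(n=0\). The left side is clearly at least the right side. Let \(a^1,a^2,\ldots\) be dense in \(L\), and let \(\delta_j(x)\) be the first minimizer of \(\langle\pi p^{(m)}(x),\cdot\rangle\) among \(a^1,\ldots,a^j\). The integrable functions \(\langle\pi p^{(m)},\delta_j\rangle\) decrease to \(H_0(\pi p^{(m)})\), so monotone convergence gives equality. The general case follows from Tonelli's theorem, since the integrands have integrable upper bounds. ∎

The following lemma and its exchange argument are due to Olech (1967, 1990). We include the short proof.

**Lemma 2.3.** Every extreme point of \(\overline S_n\) belongs to \(S_n\).

**Proof.** Let rules \(\delta_j\) have risk vectors \(y^j\) tending to an extreme point \(z\), and put \(f_j=p^{(n)}\delta_j\). Suppose that \((f_j)\) is not Cauchy in mean. Then for some \(\varepsilon>0\) there are arbitrarily large \(i,j\) and measurable sets \(E\) for which \(\Delta=\int_E(f_i-f_j)\,d\mu^n\) has length at least \(\varepsilon\).

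Exchanging the two rules on \(E\) shows that \(y^j+\Delta\) and \(y^i-\Delta\) lie in \(S_n\). By convexity so do \(y^j+\varepsilon\Delta/|\Delta|\) and \(y^i-\varepsilon\Delta/|\Delta|\). In the limit, \(z\pm\varepsilon u\in\overline S_n\) for some unit vector \(u\), which is impossible.

Hence \((f_j)\) converges in mean, and a subsequence converges almost everywhere. Since \(L\) is closed, the limit comes from a rule with risk vector \(z\). ∎

If \(L\) is bounded from below, every recession direction \(d\) of \(\overline S_n\) satisfies \(d\ge0\). Lemmas 1.8(b), 2.1(a) and 2.3 then show that every sample size is regular. Our question therefore arises only for losses unbounded from below.

The next lemma is our way of showing that the conclusions of Theorem 1.4 fail along with its hypothesis.

**Lemma 2.4.** Let \(\pi\in B_n\) be positive. Let \(G\) be a relatively open subset of the hyperplane \(\langle\pi,y\rangle=H_n(\pi)\) such that \(G\subseteq\overline S_n\setminus S_n\), and suppose that \(G\) contains a point \(z=s\mathbf 1\). Then \(n\) is not regular, and at sample size \(n\) there is neither a minimax rule nor a minimal complete class.

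**Proof.** Since \(\pi\) is positive, \(z\in\mathrm{LB}(S_n)\setminus S_n\). Thus \(\max_iy_i>s\) on \(S_n\), although the infimum is \(s\). So \(n\) is not regular and no rule is minimax.

By Lemma 1.8(a), \(S_n\) is not contained in the hyperplane. Join a small disc in \(G\), centered at \(z\), to a point of \(S_n\) above the hyperplane, and use Lemma 1.8(a) again. This shows that, in a small ball about \(z\), the set \(S_n\) coincides with the open half-space \(\langle\pi,y\rangle>H_n(\pi)\).

For small \(\varepsilon>0\) the point \(y=z+\varepsilon\mathbf 1\) is in \(S_n\), and \(Q_y\cap S_n\) lies inside this ball because \(\pi\) is positive. Every point of \(Q_y\cap S_n\) is then interior to \(S_n\), and so is inadmissible. Hence the admissible rules are not complete. ∎

We now come to finite sample spaces. Put

\[
w=2\lfloor k/2\rfloor-1, \tag{2.2}
\]

the largest odd integer less than \(k\). The dimension count in the proof below is a version of the known linear independence of powers of distinct measures; see Vandermeulen and Scott (2019). The sign patterns in the construction are those behind the evenness condition of Gale (1963) for cyclic polytopes.

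**Theorem 2.5.** Let \(A\) be a set of positive integers. There is a problem with \(k\) states and a finite sample space whose set of regular sample sizes is \(A\) if and only if

\[
N\in A\ \text{ and }\ 1\le n\le N-w\quad\text{imply}\quad n\in A. \tag{2.3}
\]

When (2.3) holds, the observations can be taken to be Bernoulli trials. The problem can also be chosen so that \(\mathrm{LB}(L)\neq\emptyset\) and, for every \(n\notin A\), there is neither a minimax rule nor a minimal complete class.

**Proof of necessity.** Let \(\mu\) be counting measure, let \(n\ge1\), and put \(N=n+w\). Since the cones \(B_j\) decrease, it is enough to show that \(n\) is regular whenever \(B_N\) contains a positive vector \(\pi\). We first prove that \(B_n\) has an interior point.

Let \(V_m\) be the span of the vectors \(p^{(m)}(x)\), \(x\in\mathcal X^m\), and let \(r=\dim V_1\ge2\). Since \(\sum_xp(x)=\mathbf 1\), we have \(\mathbf 1\in V_m\subseteq V_{m+1}\). If \(V_m=V_{m+1}\), then \(V_m\) contains the algebra generated by \(V_1\). This algebra is \(\mathbb R^k\), because it contains \(\mathbf 1\) and separates the coordinates. Consequently

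\[
\dim V_m\ge\min(k,\ r+m-1). \tag{2.4}
\]

*Case 1: \(k\) is even, or \(r\ge3\).* Here (2.4) gives \(V_w=\mathbb R^k\). By (2.1) the convex cone \(B_n\) contains every vector \(\pi p^{(w)}(x)\), so it has an interior point.

*Case 2: \(k\) is odd and \(r=2\).* Now \(N=n+k-2\). The vectors \(p(x)\) are positive and lie in a plane, so they are all nonnegative combinations of two of them, say \(a\) and \(at\). The coordinates of \(t\) are distinct, since \(t_i=t_j\) would make \(p_i/p_j\) constant.

Let \(C\) be the convex cone generated by \(\mathbf 1,t,\ldots,t^N\). By (2.1), \(\pi a^NC\subseteq B_0\). For small \(\varepsilon>0\) put

\[
\rho=\mathbf 1+t+\cdots+t^{k-2}+\varepsilon t^{k-1}.
\]

Any \(k\) consecutive powers of \(t\) form a basis of \(\mathbb R^k\). For \(0\le j<n\), the vector \(\rho t^j\) has positive coefficients in the basis \(t^j,\ldots,t^{j+k-1}\), so it is interior to \(C\).

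For \(j=n\), multiply the identity \(\prod_i(t-t_i\mathbf 1)=0\) by \(t^{n-1}\). This expresses \(t^{n+k-1}\) in the basis \(t^{n-1},\ldots,t^{N}\). The coefficient of \(t^{n-1}\) is \((-1)^{k-1}t_1\cdots t_k\), which is positive because \(k\) is odd. Thus for small \(\varepsilon\) the vector \(\rho t^n\) has positive coefficients in this basis, and it too is interior to \(C\).

Each \(p^{(n)}(x)\) is a nonnegative combination of the vectors \(a^nt^j\), \(0\le j\le n\). Hence \(\pi a^w\rho'p^{(n)}(x)\in B_0\) for all \(x\) and all \(\rho'\) near \(\rho\). By (2.1), \(\pi a^w\rho\) is interior to \(B_n\).

In both cases \(B_n\) contains a basis \(\pi^1,\ldots,\pi^k\). Consider a sequence of rules whose risk vectors \(\sum_xp^{(n)}(x)\delta(x)\) converge. For each \(i\), the finitely many terms \(\langle\pi^i,p^{(n)}(x)\delta(x)\rangle\) are bounded below, by (2.1), and have a bounded sum. So each term is bounded, and hence so is each \(\delta(x)\).

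A subsequence of the rules therefore converges to a rule. This proves that \(S_n\) is closed. By Lemma 2.1(a), \(n\) is regular.

**Proof of sufficiency.** If \(A\) is infinite, (2.3) forces it to contain every positive integer, and we take \(L=\{0\}\). Otherwise let \(N=\max A\), with \(N=0\) if \(A\) is empty, and put

\[
M=\{N-n:\ 1\le n\le N,\ n\notin A\}.
\]

Every \(l\in M\) satisfies \(1\le l\le\min(w-1,N-1)\).

Let \(c_l=(4k^2)^l\). Choose \(0<t_1<\cdots<t_k=1\), with \(t_1\) so small that

\[
kc_k\big((1+t_1)^N-1\big)\le1. \tag{2.5}
\]

Let \(P_i\) be the Bernoulli distribution with success probability \(t_i/(1+t_i)\).

For \(y\in\mathbb R^k\) and real \(s\), write \(y[s]=\sum_iy_it_i^s\), so that \((t^jy)[s]=y[s+j]\). By Rolle's theorem, a nontrivial sum of this kind with \(r+1\) terms has at most \(r\) real zeros, counted with multiplicity. Therefore any \(r\le k-1\) distinct real numbers are exactly the zeros of some \(y[\cdot]\), all of them simple.

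Define

\[
K=\{y:\ y[j]\ge0\text{ for }j=0,\ldots,N\},
\]
\[
L=\{y\in K:\ y[0]+\cdots+y[l]\ge c_l+\exp(-y[l+1])\text{ for all }l\in M\}. \tag{2.6}
\]

The set \(L\) is closed and convex, contains \(c_ke^1\), and satisfies \(L+K=L\). Since \(\mathbf 1\in B_0\), its lower boundary is nonempty. By convexity,

\[
S_n=(\mathbf 1+t)^{-n}T_n,\qquad T_n=\sum_{j=0}^n\binom njt^jL. \tag{2.7}
\]

In Steps 1–4 we fix \(n\ge1\) such that \(m=N-n\) satisfies \(0\le m\le w-1\). Let \(\Pi y=(y[0],\ldots,y[m])\). The map \(\Pi\) is onto \(\mathbb R^{m+1}\). Let \(O\) be the closed nonnegative orthant of that space, and put \(Y_j=\Pi(t^jL)+O\). Then \(Y_j\subseteq O\) for \(0\le j\le n\).

*Step 1: reduction to \(m+1\) dimensions.* Choose \(v\) so that \(v[\cdot]\) has simple zeros at \(0,\ldots,m\), a further simple zero at \(-1/2\) if \(m+1\) is even, and no other zeros. The number of zeros is odd and at most \(w\), so this is possible. Fix the sign so that \(v[j]>0\) for integers \(j>m\). Then \(v[j]<0\) for integers \(j<0\).

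We have \(v\in K\), and \(t^nK=\{y:y[j]\ge0\text{ for }j=-n,\ldots,m\}\). If \(\Pi y\in O\), then \(y-\lambda v\in t^nK\) for large \(\lambda\), so \(y\in K+t^nK\). Using the terms \(j=0\) and \(j=n\) of (2.7), we obtain \(T_n+\Pi^{-1}(O)=T_n\). Therefore

\[
T_n=\Pi^{-1}(Y_0+Z),\qquad Z=\sum_{j=1}^n\binom njY_j. \tag{2.8}
\]

*Step 2: \(Z\) is closed.* A finite sum of closed subsets of \(O\) is closed, so it suffices to treat \(Y_j\) for \(1\le j\le n\).

Suppose that some \(y\in K\) satisfies \(y[j]=\cdots=y[j+m]=0\) and \(y[0]>0\). A large multiple of \(y\) lies in \(L\), and so \(Y_j=O\). Such a \(y\) exists if \(m+1\le k-2\): prescribe the zeros \(j,\ldots,j+m\), adding \(j-1/2\) if necessary to make their number even.

If there is no such \(y\), then \(m+1=k-1\). A nonzero \(y[\cdot]\) vanishing at \(j,\ldots,j+m\) cannot then vanish at \(0\). It follows that \(\Pi(t^jy)\ne0\) for all nonzero \(y\in K\). Since \(K\) is a closed cone, \(|y|\) is at most a constant times \(|\Pi(t^jy)|\) on \(K\). Hence \(\Pi(t^jL)\) is closed, and so is \(Y_j\).

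*Step 3: the set \(Y_0\).* Adding \(\lambda v\) to \(y\) leaves \(\Pi y\) unchanged, and sends \(y[m+1],\ldots,y[N]\) to \(+\infty\) as \(\lambda\to\infty\). So \(Y_0\) consists of those \(\zeta=(\zeta_0,\ldots,\zeta_m)\in O\) for which

\[
\zeta_0+\cdots+\zeta_l\ge c_l+\exp(-\zeta_{l+1})\qquad(l\in M,\ l<m) \tag{2.9}
\]

and, when \(m\in M\), also

\[
\sigma(\zeta)>c_m,\qquad\text{where }\sigma(\zeta)=\zeta_0+\cdots+\zeta_m. \tag{2.10}
\]

If \(n\in A\), then \(m\notin M\) and \(Y_0\) is closed. By (2.8), \(S_n\) is closed. Also \(y[0]\ge0\) on \(T_n\), so \((\mathbf 1+t)^n\in B_n\). Thus \(n\) is regular.

*Step 4: the case \(n\notin A\).* Now \(m\in M\). Let \(z^*\) minimize \(\sigma\) on the closed set \(Z\subseteq O\). Using \(c_ke^1\in L\) in each summand of \(Z\), we see from (2.5) that \(\sigma(z^*)\le1\). By (2.10), \(\sigma>c_m+\sigma(z^*)\) on \(Y_0+Z\). On the other hand, \(\overline Y_0\) contains

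\[
G_0=\{\zeta:\ \sigma(\zeta)=c_m,\ \zeta_i>c_{m-1}+1\text{ for all }i\}.
\]

Hence \(G=(\mathbf 1+t)^{-n}\Pi^{-1}(G_0+z^*)\) is contained in \(\overline S_n\setminus S_n\). It is relatively open in a hyperplane that bounds \(S_n\) from below and has the positive normal \((\mathbf 1+t)^n(\mathbf 1+t+\cdots+t^m)\).

It remains to find a multiple of \(\mathbf 1\) in \(G\). The coordinates of \(q=\Pi((\mathbf 1+t)^n)\) lie between \(2^n\) and \(k2^n\), so \(q_i/\sigma(q)\ge k^{-2}\). Choose \(s\) so that \(\zeta=sq-z^*\) has \(\sigma(\zeta)=c_m\). Then

\[
\zeta_i\ge c_mk^{-2}-1=4c_{m-1}-1>c_{m-1}+1.
\]

Thus \(s\mathbf 1\in G\), and Lemma 2.4 applies.

*Step 5: the other sample sizes.* The sizes \(n\le N-w\) are regular by the necessity part. The set \(S_N\) is a half-space, by (2.8) with \(m=0\), or by (2.6) if \(N=0\). So \(S_{N+1}=(\mathbf 1+t)^{-1}(S_N+tS_N)\) is a sum of two half-spaces with nonparallel boundaries. Therefore \(S_n=\mathbb R^k\) for all \(n>N\), and at these sizes no rule is admissible or minimax. ∎

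For \(k\le3\) we have \(w=1\), so on a finite sample space regularity cannot return once it is lost. With four states it can.

**Example 2.6.** Let \(k=4\) and \(A=\{2\}\). The loss set (2.6) is

\[
L=\{y:\ y[0],y[1],y[2]\ge0,\ \ y[0]+y[1]\ge64+\exp(-y[2])\},
\]

and the proof gives

\[
T_1=\{y:\ y[0],y[1]\ge0,\ y[0]+y[1]>64\},\qquad T_2=\{y:y[0]\ge0\},\qquad T_3=\mathbb R^4.
\]

A minimax rule and a minimal complete class exist with no trials or with two trials. Neither exists with one trial, or with three or more.

We now allow an arbitrary sample space. An interior point of \(B_n\) no longer forces \(S_n\) to be closed, so even two states require a different argument.

**Theorem 2.7.** Let \(k=2\) and \(n\ge1\). If \(n+1\) is regular, then so is \(n\). Consequently the possible sets of regular sample sizes are exactly the initial segments of the positive integers, the empty set and the whole set included.

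**Proof.** Let \(\pi\in B_{n+1}\) be positive. By (2.1), \(\pi p(x)\in B_n\) for almost all \(x\). As \(P_1\ne P_2\), the cone \(B_n\) contains two linearly independent positive vectors. Hence \(\mathrm{LB}(S_n)\ne\emptyset\), and by (1.3) the set \(\overline S_n\) contains no line.

Suppose that \(z\in\mathrm{LB}(S_n)\setminus S_n\). Let \(F\) be the face of \(\overline S_n\) having \(z\) in its relative interior. By Lemma 1.8(a), \(F\) is a proper face, and by Lemma 2.3 it is neither a point nor a bounded segment. So \(\overline S_n\) is two-dimensional and \(F\) is a half-line, with direction \(d\), say.

Since \(z\) is a lower boundary point, we may label the states so that \(d_1<0<d_2\), and \(\overline S_n\) lies on or above the line through \(F\). The endpoint of \(F\) is in \(S_n\) and \(z\) is not. By convexity, no point \(z+\lambda d\) with \(\lambda\ge0\) is in \(S_n\).

Thus any \(y\in S_n\) with \(y_1\le z_1\) lies strictly above a point of \(F\) with the same first coordinate. We conclude that

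\[
y_1>z_1\quad\text{whenever } y\in S_n \text{ minimizes }\langle\rho,\cdot\rangle\text{ on } S_n \text{ for a positive }\rho. \tag{2.11}
\]

Let \(\delta\) be a rule based on \(n+1\) observations that is Bayes for a positive \(\rho\). For almost every \(x\), the section \(\delta(x,\cdot)\) is a rule, with a risk vector \(y(x)\in S_n\). By (2.1),

\[
\int\langle\rho p(x),y(x)\rangle\,d\mu=H_{n+1}(\rho)=\int H_n(\rho p(x))\,d\mu.
\]

So almost every section is Bayes for \(\rho p(x)\). By (2.11), the first risk coordinate of \(\delta\), which is \(\int p_1(x)y_1(x)\,d\mu\), exceeds \(z_1\).

However, \(F\subseteq\overline S_{n+1}\). By Lemma 2.1(a), infinitely many points of \(\mathrm{LB}(S_{n+1})\) have first coordinate less than \(z_1\). All of them belong to \(S_{n+1}\), and by separation each minimizes \(\langle\rho,\cdot\rangle\) on \(S_{n+1}\) for some nonzero \(\rho\ge0\).

The first coordinate has no minimum on \(S_{n+1}\), and at most one lower boundary point minimizes the second. So for one of these points \(\rho\) is positive, which is a contradiction. Hence \(n\) is regular. Every initial segment occurs by Theorem 2.5. ∎

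With a third state, no restriction remains.

**Theorem 2.8.** Let \(k\ge3\), and let \(A\) be any set of positive integers. There is a problem with \(k\) states and a countable sample space whose set of regular sample sizes is \(A\). In this problem \(\mathrm{LB}(S_n)\ne\emptyset\) for all \(n\ge0\), and for every positive integer \(n\notin A\) there is neither a minimax rule nor a minimal complete class.

**Proof.** Take first \(k=3\). Let \(\mathcal X=\{-1,0,1,2,\ldots\}\), \(\mu=P_3\) and \(p=(\alpha,\beta,1)\), as in the following table, where \(\varepsilon_j=\exp(-2^j)\).

| \(x\) | \(P_3\{x\}\) | \(\alpha(x)\) | \(\beta(x)\) |
|---|---|---|---|
| \(-1\) | \(1/4\) | \(\gamma\) | \(2\) |
| \(0\) | \(1/2\) | \(\gamma\) | \(1/2\) |
| \(j\ge1\) | \(2^{-j-2}\) | \(2(1-\varepsilon_j)\) | \(1\) |

The constant \(\gamma\) is chosen so that \(\alpha\) integrates to one, which gives \(2/3<\gamma<1\). All probabilities and expectations below refer to state 3.

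For \(r\ge1\) let \(b_r=3\cdot2^{-r-1}\). On \([0,1]\) let \(\phi_r(s)=\int_0^s(\log(1/\tau))^r\,d\tau\) if \(r\in A\), and \(\phi_r=0\) otherwise. Define

\[
h(u,v)=\sum_{r\ge1}2^{-r}\min\{\phi_r(1-u),\ b_r-v\},\qquad 0\le u\le1,\ v\in\mathbb R. \tag{2.12}
\]

Each term is concave, and nonincreasing in \(u\). The function \(h\) is continuous, has Lipschitz constant at most one in \(v\), and satisfies \(|h|\le1\) on the unit square. Put

\[
L=\{y:\ uy_1+vy_2+y_3\ge h(u,v)\text{ for all }(u,v)\in[0,1]^2\}.
\]

We work with \(L\), and at the end translate it by \((12,12,0)\). A translation does not affect regularity.

By Lemma 1.8(c), \(H_0(u,v,1)=h(u,v)\) on the square. The vectors \(e^1\), \(e^2\), \((-1,0,1)\) and \((0,-1,1)\) are recession directions of \(L\). Hence \(B_0\) is the cone generated by the vectors \((u,v,1)\) with \((u,v)\) in the square.

Fix \(n\ge1\), let \(X_1,\ldots,X_n\) be the observations, and put

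\[
U=2^{-n}\prod_i\alpha(X_i),\qquad V=2^{-n}\prod_i\beta(X_i),\qquad \pi(u,v)=(2^{-n}u,\ 2^{-n}v,\ 1).
\]

Then \(0<U<1\) and \(0<V\le1\), and both variables have essential supremum one. By (2.1), \(B_n\) is the cone generated by the vectors \(\pi(u,v)\) with \((u,v)\in[0,1]^2\), and for these vectors

\[
H_n(\pi(u,v))=E\,h(uU,vV). \tag{2.13}
\]

In particular \(\mathrm{LB}(S_n)\ne\emptyset\). By (1.3), \(\overline S_n\) contains no line, and its recession cone is generated by

\[
e^1,\quad e^2,\quad d^1=(-2^n,0,1),\quad d^2=(0,-2^n,1).
\]

The set \(S_n\) itself is stable under adding nonnegative multiples of \(e^1\), \(e^2\) and \(d^2\). For \(d^2\), add a multiple of \((0,-1,1)\) to the action taken at the sample \((-1,\ldots,-1)\).

Let \(\Gamma\) be the event that every \(X_i\ge1\), and let \(J=\min_iX_i\). Off \(\Gamma\) we have \(U\le1/2\). On \(\Gamma\) we have \(V=2^{-n}\) and \(\varepsilon_J\le1-U\le n\varepsilon_J\). Thus \(\Lambda=\log(1/(1-U))\) satisfies

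\[
2^J-\log n\le\Lambda\le2^J\quad\text{on }\Gamma. \tag{2.14}
\]

Moreover,

\[
\Pr(J=j)=(1-2^{-n})\,2^{-n(j+1)},\qquad j\ge1. \tag{2.15}
\]

*Case 1: \(n\in A\).* We first show that no vector \(\pi(1,v)\), \(0\le v\le1\), attains its infimum on \(\overline S_n\). If it did so at \(z\), then (2.13) would give

\[
E\,\frac{h(uU,vV)-h(U,vV)}{1-u}\le-2^{-n}z_1,\qquad0<u<1. \tag{2.16}
\]

Every term of (2.12) contributes a nonnegative amount to the quotient. Choose \(j_0\ge1\) so large that \(J\ge j_0\) implies

\[
U\ge1/2,\qquad \Lambda\ge2^{J-1},\qquad \phi_n(1-U)<2^{-n-1}\le b_n-vV.
\]

On this event the contribution of the \(n\)th term tends to \(2^{-n}U\Lambda^n\) as \(u\uparrow1\). By (2.15), \(E[2^{nJ};J\ge j_0]=\infty\). Fatou's lemma now contradicts (2.16).

Let \(z\) be any boundary point of \(\overline S_n\). It minimizes some \(\langle\pi(u,v),\cdot\rangle\), and we have just seen that \(u<1\). By Lemmas 1.8(b) and 2.3, \(z=z'+d\), where \(z'\in S_n\) and \(d\) is a nonnegative combination of \(e^1,e^2,d^1,d^2\).

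Minimality gives \(\langle\pi(u,v),d\rangle\le0\). Each generator has a nonnegative inner product with \(\pi(u,v)\), and that of \(d^1\) is \(1-u>0\). So \(d^1\) does not occur in \(d\), and \(z\in S_n\). Together with Lemma 1.8(a), this shows that \(S_n\) is closed. Hence \(n\) is regular.

*Case 2: \(n\notin A\).* Let \(\pi=\pi(1,1)\). By (2.13), a rule \(\delta\) is Bayes for \(\pi\) exactly when

\[
U\delta_1+V\delta_2+\delta_3=h(U,V)\quad\text{at every sample point}. \tag{2.17}
\]

For any \(L\)-valued function satisfying (2.17), \(\delta_1\) is a supergradient of \(h(\cdot,V)\) at \(U\). Off \(\Gamma\) this gives \(-4\le\delta_1\le0\), since \(U\le1/2\) and \(|h|\le1\).

On \(\Gamma\), the terms of \(h(\cdot,V)\) with \(r>n\) are constant, because \(b_r<2^{-n}=V\). The term with \(r=n\) is constant, because \(\phi_n=0\). So on \(\Gamma\) we have \(|\delta_1|\le\sum_{r<n}2^{-r}\Lambda^r\). By (2.14) and (2.15),

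\[
E[2^nU|\delta_1|]\le4+2^n\sum_{r<n}2^{-r}\sum_{j\ge1}2^{rj}\,2^{-n(j+1)}\le5. \tag{2.18}
\]

Therefore every Bayes rule for \(\pi\) has first risk coordinate at least \(-5\).

A Bayes rule exists. At each sample point take a supergradient \((\delta_1,\delta_2)\) of \(h\) at \((U,V)\), which is interior to the domain in (2.12), and define \(\delta_3\) by (2.17). Then \(\delta\) has values in \(L\), and \(|\delta_2|\le1\). By (2.18) all three losses are integrable in their respective states. The risk vector \(z\) satisfies \(z_1\ge-5\) and \(z_2\ge-1\).

Now consider

\[
G=\{y:\ \langle\pi,y\rangle=H_n(\pi),\ y_1<-5,\ y_2<-1\}.
\]

Every point of \(G\) is \(z\) plus a nonnegative combination of \(d^1\) and \(d^2\), so \(G\subseteq\overline S_n\). By (2.18), \(G\) does not meet \(S_n\).

Choose \(s\) so that \(y=(s-12,s-12,s)\) satisfies \(\langle\pi,y\rangle=H_n(\pi)\). Then

\[
s-12=\frac{H_n(\pi)-12}{1+2^{1-n}}\le-\frac{11}{2},
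\]

so \(y\in G\). After translation by \((12,12,0)\), the set \(G\) contains \(s\mathbf 1\), and Lemma 2.4 applies. This settles \(k=3\).

For \(k>3\), give every action loss zero in the new states. Assign to these states distributions of full support, distinct from one another and from \(P_1,P_2,P_3\). Each risk set is then the product of the former one with \(\{0\}^{k-3}\). The third loss is always at least \(h(0,0)\ge0\), so the maximum risk of each rule is unchanged. All the conclusions therefore carry over. ∎

The restrictions in Theorems 2.5 and 2.7 concern regularity, or equivalently the minimax property in Lemma 2.1(b). We do not assert that regularity is necessary in general for a minimal complete class to exist. In the problems constructed above, however, the regular sample sizes, those with a minimal complete class, and those with a minimax rule all form the same prescribed set \(A\).

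## References

Balder, E. J. and Hess, C. (1995). Fatou's lemma for multifunctions with unbounded values. *Math. Oper. Res.* **20**, 175–188.

Benson, H. P. (1983). On a domination property for vector maximization with respect to cones. *J. Optim. Theory Appl.* **39**, 125–132. Errata, **43** (1984), 477–479.

Chaganty, N. R. (1986). On the elementary theorems of decision theory. Technical Report M732, Department of Statistics, Florida State University.

Ferguson, T. S. (1967). *Mathematical Statistics: A Decision Theoretic Approach.* Academic Press, New York.

Gale, D. (1963). Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* **7**, 225–232.

Henig, M. I. (1986). The domination property in multicriteria optimization. *J. Math. Anal. Appl.* **114**, 7–16.

Olech, C. (1967). Lexicographical order, range of integrals and "bang-bang" principle. In *Mathematical Theory of Control*, 35–45. Academic Press, New York.

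Olech, C. (1990). The Lyapunov theorem: its extensions and applications. In *Methods of Nonconvex Analysis*, Lecture Notes in Math. **1446**, 84–103. Springer, Berlin.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* **47**, 2704–2733.
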